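# A Short Proof of the Connectivity of Proper Pareto Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehrgott's connectivity theorem states that the proper pareto bases of a matroid, i.e. the bases which minimize a weighted sum of the objectives with positive coefficients, are connected by single element exchanges. We give a proof that uses only the intermediate value theorem and one application of the basis exchange axiom. It covers any finite number of additive objectives with real weights, and ties need no separate treatment.

## 1 Introduction

Consider a matroid $\mathcal M$ with finite ground set $\mathcal E$ and family of bases $\mathcal B$. The only property of $\mathcal B$ we need is the exchange axiom, see [9]:

$$A,B\in\mathcal B,\ e\in A\setminus B\quad\Longrightarrow\quad (A\setminus\{e\})\cup\{e'\}\in\mathcal B\ \text{ for some } e'\in B\setminus A. \tag{1}$$

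Every $e\in\mathcal E$ carries $Q\ge2$ real weights $w_1(e),\dots,w_Q(e)$. A basis $B$ has objective values $w_q(B)=\sum_{e\in B}w_q(e)$, all of which are to be minimized. It is a *pareto basis* if no basis is at least as good in every objective and better in one. Let

$$\Lambda=\Big\{\lambda\in(0,1)^Q \;\Big|\; \sum_{q=1}^Q\lambda_q=1\Big\},\qquad w(\lambda,e)=\sum_{q=1}^Q\lambda_qw_q(e),\qquad h(\lambda,B)=\sum_{e\in B}w(\lambda,e).$$

A basis is *$\lambda$-optimal* if it minimizes $h(\lambda,\cdot)$ over $\mathcal B$. It is a *proper pareto basis*, also called a supported efficient basis, if it is $\lambda$-optimal for some $\lambda\in\Lambda$. We write $\mathcal B_{par}$ for the set of pareto bases and $\mathcal B_{prop}$ for the set of proper ones.

In general $\mathcal B_{par}$ is not connected by single element exchanges [5]. That $\mathcal B_{prop}$ is connected is Theorem 4 of Ehrgott [4]. We know of four earlier arguments.

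1. The proof in [4] is for $Q=2$. It follows extreme slopes in objective space, uses a case analysis to show that each step is a single exchange, and treats the lexicographic optima separately.
2. As noted in [4], one can appeal to the connectivity theorem of multicriteria linear programming [7]. This also requires the description of the edges of the matroid base polytope [6].
3. Do, Neumann, Neumann and Sutton [3, Lemmas 2 and 3, Corollary 2] allow any $Q$ and nonnegative $\lambda$. They move $\lambda$ through a hyperplane arrangement, resolve the changes in the order of the elements into adjacent transpositions, and analyse the effect of a transposition on the greedy algorithm.
4. The closest work is that of Bachtler, Fritz and Ruzika [1], for $Q=2$. They reduce the theorem to the connectivity of the $\lambda$-optimal solutions for each fixed $\lambda$. The reduction quotes the decomposition of the weight set into intervals belonging to extreme supported solutions [10]. Their matroid tools include Brualdi's symmetric exchange theorem [2].

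We share with [1] the plan of reducing to a single $\lambda$. Continuity in $\lambda$ is a classical tool for the topological connectedness of efficient sets [8, 11]. We also borrow the choice of a heaviest element in a symmetric difference from the textbook proof that distinct edge weights give a unique minimum spanning tree.

The simplification comes from looking for one edge across an arbitrary cut instead of building a path. A single zero of a continuous function then takes the place of the slopes, the arrangement or the weight set decomposition, and a single use of (1) produces the edge. Neither the greedy algorithm nor symmetric exchange is needed. The theorem itself is not new, for any $Q$, and we do not address the algorithms and counting bounds of [1, 3].

Section 2 contains the proof, followed by an extension to continuously varying weights and an example.

## 2 Connectivity of $\mathcal B_{prop}$

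**Definition 1** *Bases $A$ and $B$ are neighbours if their symmetric difference $A\triangle B$ has two elements. The basis graph has node set $\mathcal B$ and an edge for each pair of neighbours. The pareto graph is its subgraph induced by $\mathcal B_{par}$.*

Note that $\mathcal B_{prop}\subseteq\mathcal B_{par}$: since all $\lambda_q$ are positive, a basis dominating a $\lambda$-optimal basis would have a smaller value of $h(\lambda,\cdot)$.

**Theorem 1** *For every finite matroid with $Q\ge 2$ real weight functions, $\mathcal B_{prop}$ induces a connected subgraph of the pareto graph.*

**Proof:**

Let $\mathcal B_{prop}$ be partitioned into two nonempty sets $\mathcal S$ and $\mathcal T$. It suffices to show that some member of $\mathcal S$ has a neighbour in $\mathcal T$.

The function

$$d(\lambda)=\min_{A\in\mathcal S}h(\lambda,A)-\min_{B\in\mathcal T}h(\lambda,B)$$

is continuous on the convex set $\Lambda$. We have $d\le0$ at a point where a member of $\mathcal S$ is optimal, and $d\ge0$ at a point where a member of $\mathcal T$ is optimal. By the intermediate value theorem we can fix $\lambda\in\Lambda$ with $d(\lambda)=0$. One of $\mathcal S,\mathcal T$ contains a $\lambda$-optimal basis, since such bases are proper. As $d(\lambda)=0$, both do.

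Choose $\lambda$-optimal bases $A\in\mathcal S$ and $B\in\mathcal T$ with $|A\triangle B|$ minimal, and let $e$ maximize $w(\lambda,\cdot)$ on $A\triangle B$. By symmetry we may assume $e\in A$. By (1) there is $e'\in B\setminus A$ such that $A'=(A\setminus\{e\})\cup\{e'\}$ is a basis. Since $w(\lambda,e')\le w(\lambda,e)$, the basis $A'$ is $\lambda$-optimal too, so $A'\in\mathcal S\cup\mathcal T$. But $|A'\triangle B|<|A\triangle B|$, so minimality excludes $A'\in\mathcal S$. Hence $A'$ is a neighbour of $A$ in $\mathcal T$.

□

The proof did not use that $w(\lambda,e)$ is linear in $\lambda$, and it used convexity only to find a zero of $d$. It therefore gives a little more.

**Corollary 1** *Let $\Lambda$ be any nonempty connected topological space and let $w(\cdot,e):\Lambda\to\mathbb R$ be continuous for each $e\in\mathcal E$. Then the bases which minimize $\sum_{e\in B}w(\lambda,e)$ for at least one $\lambda\in\Lambda$ induce a connected subgraph of the basis graph.*

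**Proof:**

A continuous real function on a connected space which takes a value $\le0$ and a value $\ge0$ has a zero. The rest of the proof of Theorem 1 is unchanged.

□

For instance, coefficients $\lambda_q=0$ may be admitted, or $\lambda$ may be confined to any convex subset of the simplex.

Avoiding stronger exchange properties has a further benefit. The argument in the preprint version of [4] relies on its Proposition 4, which is stated there without proof. That proposition asserts in particular that for any bases $A,B$ there is a bijection $\pi:A\setminus B\to B\setminus A$ such that swapping $e$ and $\pi(e)$ turns both $A$ and $B$ into bases, for each $e\in A\setminus B$. The following well-known example shows that such a bijection need not exist.

**Example 1** In the graphic matroid of $K_4$ take the spanning trees $A=\{12,23,34\}$ and $B=\{13,14,24\}$.

- In $A$ the edge $12$ can be replaced only by $13$ or $14$. Swapping it with $13$ turns $B$ into the triangle $\{12,14,24\}$, so $\pi(12)=14$.
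- In $A$ the edge $34$ can be replaced only by $14$ or $24$. Swapping it with $24$ turns $B$ into the triangle $\{13,14,34\}$, so $\pi(34)=14$.

Thus $\pi$ cannot be a bijection. The proof of Theorem 1 is unaffected, because it needs only (1).
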